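# Multi-Day Capacity Constrained Influence Maximization and Telephone Multicast

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Capacity constrained influence maximization (CIM) lets each initial adopter of a promotion invite a limited number of friends, once. We study the problem in which the limit applies to everybody. On each of $T$ days, every user recruited so far may invite a limited number of friends, and the goal is to maximize the spread of the recruited set. One day is CIM. With more days, no constant ratio is achievable unless P = NP.

We show that on undirected friendship networks, polylogarithmically more time removes this obstacle. For every monotone submodular objective, a deterministic polynomial-time algorithm finds a schedule that obeys every daily capacity, attains a $1-\epsilon$ fraction of the best $T$-day value, and lasts $O\big(T(\log n/\log\log n)^2\log(n/\epsilon)\big)$ days. A bound on the total number of recruits can also be imposed, up to polylogarithmic factors. A special case is an $O(\log^3 n/(\log\log n)^2)$-approximation for undirected telephone $k$-multicast, for which Hathcock, Kortsarz and Ravi gave the ratio $\tilde O(t^{1/3})$ with $t$ terminals.

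## 1 INTRODUCTION

Influence maximization (IM) chooses seed users from whom a cascade is large in expectation [2]. Zhang et al. [1] observed that in online games the scarce resource is the users' own time. A promotion starts from a set of *active participants* (APs), each of whom can play with only $k$ friends, and CIM asks which friends to recommend. They gave a $1/2$-approximation, and the optimal ratio $1-1/e-\epsilon$ has since been reached [4].

However, CIM enforces the limit only on the APs, and only once. The event described in [1] runs for days, its lists are recomputed daily, and a recruited friend passes the incentive on under the same shortage of time. Zhang et al. absorb these later steps into the diffusion model and leave a dynamic setting for future work. Once the platform steers the later steps too, the problem changes. A friend may be worth inviting only because she leads to an influencer, and the feasible seed sets no longer form a matroid.

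We call this problem *multi-day CIM* (MCIM). It contains a known question from network design. With unit capacities, a schedule is a broadcast in the telephone model. Informing *all* of $t$ given terminals in minimum time has an $O(\log t/\log\log t)$-approximation [8]. When the algorithm must also *choose* which terminals to inform, as every form of IM must, the problem is telephone $k$-multicast. To our knowledge, no polylogarithmic ratio was known for it, even though its objective merely counts terminals [5, 6].

We obtain such a guarantee for all monotone submodular objectives. Throughout, $L=O(\log n/\log\log n)$. Our contributions are as follows.

- We formulate MCIM and show that it has no constant-factor approximation if the deadline is kept exactly. (Section 3)
- We give RB-Greedy, a depth-first greedy algorithm with rollback, which maximizes a submodular function over subtrees of a shallow tree under packing constraints. (Section 4)
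- We encode all $T$-day schedules in one shallow tree of polynomial size. This yields a $1-\epsilon$ fraction of the $T$-day optimum in $O(TL^2\log(n/\epsilon))$ days, with no capacity exceeded. The results for multicast and for a seed budget follow. (Section 5)

The results are theoretical. The running time is a polynomial of large degree, and we report no experiments.

## 2 PRELIMINARIES

The friendship network is an undirected graph $G=(V,E)$ with $n$ users, and $A\subseteq V$ is the nonempty set of APs. For a set function $f$, write $f(X\mid S)=f(X\cup S)-f(S)$. All objectives are non-decreasing and submodular, satisfy $f(\emptyset)=0$, and are given by a value oracle.

### 2.1 Diffusion Models

As in [1], the spread $\sigma(S)$ of $S\subseteq V\setminus A$ is the expected number of users activated by $S$ in $G-A$, under the independent cascade (IC) or linear threshold (LT) model. The two directions of a friendship may have different influence parameters. The function $\sigma$ is non-decreasing and submodular [2]. It equals $|V\setminus A|\cdot\Pr[S\cap R\ne\emptyset]$, where $R$ is a random reverse-reachable (RR) set, which can be sampled in polynomial time [3].

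### 2.2 Covers and Girth

Fix
$$\phi=\max\{2,\lceil(\log_2 n)^{1/3}\rceil\},\qquad L=\lceil\log_\phi n\rceil .$$
Then $n^{1/L}\le\phi$, $L=O(\log n/\log\log n)$, $\phi^2=O(L)$, and $(L\phi)^{O(L)}=n^{O(1)}$. We use two standard facts. The first is the sparse cover theorem with parameter $L$, applied to closed neighborhoods.

**PROPOSITION 1** ([10]). *For any graph on at most $n$ vertices, one can compute deterministically in polynomial time a family of vertex sets, called clusters, such that: (i) every closed neighborhood lies in some cluster; (ii) any two vertices of a cluster are at distance at most $4L$; (iii) every vertex lies in at most $2L\phi$ clusters.*

**PROPOSITION 2** (Moore bound; see [11]). *A simple graph with $s\le n$ vertices and no cycle of length at most $2L$ has at most $s^{1+1/L}+s\le2\phi s$ edges.*

### 2.3 Schedules

Each user $v$ has an integer daily capacity $k_v\ge1$. The APs are recruited on day 0. On each later day, every user $v$ recruited before that day may invite at most $k_v$ friends, who become recruited. As in the seed activation step of [1], invitations succeed. The *seeds* of a schedule are its recruited non-APs, and its *value* is $f$ of its seeds. Invitations to users who are already recruited are simply dropped.

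Assigning each seed one inviter gives a forest rooted at $A$. In a $T$-day schedule, this forest has depth at most $T$, and $v$ has at most $k_vT$ children. The following converse is standard [7, 12].

**PROPOSITION 3.** *Suppose a forest in $G$ is rooted at recruited users, has depth at most $D$, and gives each $v$ at most $\Delta k_v$ children, where $\Delta$ is an integer. Then all its users can be recruited in $D+\Delta\log_2 n$ days.*

All proofs are in Appendix A.

## 3 THE MCIM PROBLEM

### 3.1 Motivating Insights

The obvious approach is to solve CIM afresh each day.

**OBSERVATION 1 (MYOPIC LISTS).** *Solving each day's CIM instance optimally can lose a polynomial factor in spread, even with polynomially many extra days.*

Take one AP and unit capacities. The AP has $s$ friends, each of whom surely influences two private followers. She has one more friend $x$, who influences nobody. A friend of $x$ surely influences $s^2$ followers. All other influence probabilities are zero. Two days suffice for spread $s^2$. The daily optimum ignores $x$ for $s=\Theta(\sqrt n)$ days and has spread at most $3s$ by then.

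Looking ahead is therefore necessary. But the value of an invitation is itself the optimum of an MCIM instance, and a direct recursion is $T$ levels deep.

### 3.2 Problem Formulation

**PROBLEM 1 (MULTI-DAY CIM).** *Given $G$, $A$, capacities $(k_v)$, a horizon $T\geq 1$ and an objective $f$ on subsets of $V\setminus A$, find a $T$-day schedule of maximum value. This value is denoted by $\mathrm{OPT}_T$.*

For $T=1$, $k_v=k$ and $f=\sigma$, this is CIM. We assume $T\le n$, since idle days can be deleted.

**THEOREM 3.1.** *Unless P = NP, no polynomial-time algorithm returns a $T$-day schedule with spread at least $c\cdot\mathrm{OPT}_T$ on all instances, for any constant $c>0$. This holds under IC with probabilities in $\{0,1\}$.*

Some constraint must therefore be relaxed. Capacities are limits of the users, whereas the length of the event is chosen by the platform. We keep the capacities exact and relax the length.

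## 4 GREEDY ALGORITHM

This section solves an abstract problem on a tree. Section 5 reduces MCIM to it.

### 4.1 Main Idea

*Definition 4.1 (Plan Tree).* A plan tree is a rooted tree of height at most $h$, together with $N\ge2$ resources. Each non-root node $\nu$ has a *reward set* $Z_\nu$ and a set of *options*. An option is a vector $Q\in[0,1]^N$, which gives its consumption of each resource. Given positive weights $y\in\mathbb R^N$, we must be able to find in polynomial time an option of $\nu$ minimizing $\langle y,Q\rangle$, or to report that $\nu$ has none.

A *plan* is a subtree containing the root, with one option for each of its non-root nodes. Its value is $f$ of the union of its reward sets. It is *feasible* if its options sum to at most $1$ in every coordinate.

The price of a resource will grow exponentially with its consumption. The algorithm traverses the tree depth first. It buys each node provisionally and explores the subtree below it. It keeps the purchase only if the gain of the whole subtree pays for that one node. Each node is visited once per pass, so the running time has no exponential dependence on $h$.

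The difficulty is that provisional purchases raise the prices seen further down. We show that in a rejected subtree, this inflation is bounded by the price of the subtree's root.

### 4.2 RB-Greedy

Algorithm 1 takes a target $\tau\geq 0$ and an accuracy $\epsilon\in(0,1/2]$. Write $Y=\sum_\rho y_\rho$.

```
Algorithm 1: RB-Greedy(plan tree, f, τ, ε)
 1  g ← min(f, τ);  η ← 1/(2h);  S ← ∅;  y ← (1,…,1)
 2  repeat R = ⌈4 ln(1/ε)⌉ times, stopping if g(S) = τ:
 3      λ ← (τ − g(S)) / (4Y)
 4      foreach child ν of the root do Visit(ν)
 5  return S and, for each pass, the nodes and options kept

Visit(ν):
 6  if ν has no option then return
 7  S₀ ← S;  Q ← an option of ν minimizing ⟨y,Q⟩;  p ← ⟨y,Q⟩
 8  S ← S ∪ Z_ν;  y_ρ ← y_ρ·(1 + η·Q_ρ) for every resource ρ
 9  foreach child ν′ of ν do Visit(ν′)
10  if g(S) − g(S₀) < λp then undo Lines 8–9
```

The function $g$ is non-decreasing and submodular. The nodes kept in one pass form a plan. The first lemma bounds what a visit spends.

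**LEMMA 4.2.** *Consider a visit to a node from which every downward path has at most $a\le h$ nodes. Let $x=g(S)-g(S_0)$ at Line 10.*

*(i) If the purchase is kept, the visit raises $Y$ by at most $\eta ax/\lambda$.*

*(ii) If it is undone, then just before the undoing, $Y$ exceeds its value at Line 7 by at most $p/2$.*

The second lemma bounds what a visit leaves behind. Fix a feasible plan $O$. For a non-root node $\nu\in O$, let $Z^*_\nu$ be the union of the reward sets of $\nu$ and its descendants in $O$. Let $Q^*_\nu$ be the sum of their options in $O$.

**LEMMA 4.3.** *Immediately after any visit to a non-root node $\nu\in O$,*
$$g(Z^*_\nu\mid S)\le2\lambda\langle y,Q^*_\nu\rangle .$$

**THEOREM 4.4.** *RB-Greedy runs in time polynomial in the size of its input and $\log(1/\epsilon)$. The plans it returns together consume at most $\mu=O(h\log(N/\epsilon))$ of every resource, where $\mu$ is an integer. If some feasible plan has value at least $\tau$, then the union $S$ of their reward sets has $f(S)\ge(1-\epsilon)\tau$.*

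## 5 POLYNOMIAL-TIME IMPLEMENTATION

### 5.1 Main Idea

We assign each user one of $L$ levels and group the users of each level into clusters. A low-degree *backbone* lets any one member of a cluster recruit all its other members quickly. The algorithm then only has to decide which clusters to enter, and from where.

Users who obstruct the backbone of one level are promoted to a higher level. Consequently, any schedule can be imitated by entering each cluster from a cluster of higher level. This reduces the depth of the recursion from $T$ to $L$.

The clusters are sparse, so only polynomially many chains of them matter. These chains form the plan tree. The construction does not depend on $f$.

### 5.2 Detailed Construction

**Backbones.** Let $G_0=G-A$. The next lemma runs the greedy spanner algorithm [11] and retires users as they become congested.

**LEMMA 5.1.** *Given $X\subseteq V\setminus A$ and integers $D,\psi\ge1$, one can compute in polynomial time a set $W\subseteq V\setminus A$ and a subgraph $H$ of $G_0$ such that:*

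*(i) $|W|\le|X|/\psi$;*

*(ii) $H$ has maximum degree at most $8\phi\psi D$;*

*(iii) any two users of $X\setminus W$ at distance at most $D$ in $G_0-W$ are at distance at most $2LD$ in $H$.*

The degree bound grows with $D$. This is affordable, because $D$ will be $O(T)$ and a user can send $T$ invitations in $T$ days.

**Levels.** Put $V_0=V\setminus A$. For $i=0,\dots,L-1$, apply Lemma 5.1 with $X=V_i$, $D=4T$ and $\psi=\phi$. Call its outputs $V_{i+1}$ and $H_i$. Since $|V_0|<\phi^L$, the set $V_L$ is empty.

The *level* $\ell(v)$ of a non-AP is the largest $i$ with $v\in V_i$. APs have level $L$. For $i<L$, let $U_i=\{v:\ell(v)\le i\}$. The sets $V_i$ need not be nested, but $U_i$ is disjoint from $V_{i+1}$.

**Clusters.** Let $\Gamma_i$ be the graph on $U_i$ that joins each level-$i$ user to every other user within distance $2T$ of her in $G[U_i]$. Let $\mathcal C_i$ be the family given by Proposition 1 for $\Gamma_i$. For $C\in\mathcal C_i$, let $Z(C)$ be the set of level-$i$ users in $C$.

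**LEMMA 5.2.** *The graph $H_i$ has maximum degree at most $32\phi^2T$. For every $C\in\mathcal C_i$, any two users of $Z(C)$ are at distance at most $32L^2T$ in $H_i$.*

**The plan tree.** A node is a sequence $(C_1,\dots,C_r)$ of clusters with strictly decreasing levels and $C_1\cap\dots\cap C_r\neq\emptyset$. Its parent is obtained by deleting the last cluster. Its level is that of $C_r$, and its reward set is $Z_\nu=Z(C_r)$. The root is the empty sequence, and for it we put $Z_{\rm root}=A$.

The height is at most $L$. Each user lies in the intersection of at most $(1+2L\phi)^L$ sequences. Hence the tree has polynomial size and can be built from the root down.

For each level $i<L$ and user $v$ there are two resources, $\mathrm{start}(i,v)$ and $\mathrm{pass}(i,v)$. An option of a level-$i$ node $\nu$ with parent $\pi$ is a path $v_0v_1\cdots v_s$ in $G$ such that
$$1\le s\le T,\qquad v_0\in Z_\pi,\qquad v_1,\dots,v_s\in U_i,\qquad v_s\in Z_\nu .$$
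It consumes $1/(k_{v_0}T)$ of $\mathrm{start}(i,v_0)$, and $1$ of $\mathrm{pass}(i,v_j)$ for each $j\ge1$. A cheapest option is a shortest path with at most $T$ edges, which Bellman–Ford finds.

The next two lemmas translate between schedules and plans.

**LEMMA 5.3.** *For every $T$-day schedule, there is a feasible plan whose reward sets contain all its seeds.*

**LEMMA 5.4.** *Given plans that together consume at most $\mu$ of every resource, one can compute in polynomial time a schedule of $O(LT(\mu+L\log n))$ days that recruits all their reward sets.*

**Putting it together.** We build the tree, run RB-Greedy with a target found by bisection, and apply Lemma 5.4.

**THEOREM 5.5.** *For every MCIM instance and $\epsilon\in(0,1/2]$, a deterministic algorithm, running in time polynomial in the input size and $\log(1/\epsilon)$, returns a schedule that obeys all daily capacities, has value at least $(1-\epsilon)\mathrm{OPT}_T$, and lasts*
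$$O\!\left(T\Big(\frac{\log n}{\log\log n}\Big)^{2}\log\frac n\epsilon\right)\ \text{days.}$$

**COROLLARY 1.** *For $f=\sigma$ under IC or LT, the same guarantee holds with probability at least $1-\delta$, without an oracle, in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.*

**COROLLARY 2.** *For integer-valued $f$ and an attainable integer quota $q\ge1$, the minimum number of days needed to reach value $q$ can be approximated within $O(L^2\log(n+q))$ in deterministic polynomial time. In particular, undirected telephone $k$-multicast has an $O(\log^3n/(\log\log n)^2)$-approximation.*

A logarithmic factor is unavoidable in the first statement unless P = NP. On a star centered at the AP, with a coverage objective, the problem is Set Cover [14].

**Adding a seed budget.** The schedule above may recruit many users who add nothing to $f$. Repeating the construction at every distance scale controls their number.

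**THEOREM 5.6.** *Let $\mathrm{OPT}_{T,B}$ be the best value of a $T$-day schedule with at most $B$ seeds. A deterministic polynomial-time algorithm returns a schedule that obeys all daily capacities and has value at least $(1-\epsilon)\mathrm{OPT}_{T,B}$. It lasts $O(T\log^4n\log(n/\epsilon))$ days and has $O(B\log^6n\log(n/\epsilon))$ seeds.*

## 6 ADDITIONAL RELATED WORKS

The closest work is that of Hathcock, Kortsarz and Ravi [5]. For a quota of $q$ out of $t$ terminals, they give an $\tilde O(t^{1/3})$ ratio in undirected graphs and an additive $\tilde O(\sqrt q)$ guarantee in directed graphs. Their main subroutine, coverage under a partition matroid, is in effect one step of CIM. Kamali and Seyed-Javadi [9] recently gave further algorithms for directed multicast and its quota version. The directed problem appears to be harder, since progress on it transfers to Directed Steiner Tree [21], for which superpolylogarithmic hardness has been shown [22]. We use undirectedness in Lemmas 5.1 and 5.2.

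Guo et al. [19] treat degree-bounded directed Steiner trees in quasi-polynomial time, without a depth bound. Recent work on submodular orienteering and group Steiner trees [23] concerns total cost, whereas we must control degree and depth together. Adaptive seeding [20] also reaches influencers through their friends, but in two stages and under one global budget.

Several of our ingredients have precedents. Promoting congested vertices to a higher level follows the low-degree hierarchy of Duan and Pettie [15], which does not bound distances. Kortsarz and Nutov [6] connect and contract separators to reduce degree-bounded problems of bounded treewidth to trees. Recursive greedy algorithms on shallow trees appear in [16, 17], where a subtree is solved repeatedly. Exponential prices for submodular packing appear in [18].

## 7 CONCLUSIONS

We extended CIM so that every user has a daily capacity. With the exact deadline, the problem has no constant-factor approximation. With a polylogarithmically longer event, the optimum can be matched up to $1-\epsilon$ for every monotone submodular objective. Two questions remain: the gap between $\log n$ and $\log^3n/(\log\log n)^2$ in Corollary 2, and invitations that fail with friend-dependent probabilities.

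## A APPENDIX

### A.1 Proofs

**Proof of Proposition 3.** Each user $v$ invites her children in decreasing order of subtree size, $k_v$ per day. The first child waits one day, and every other child waits at most $\Delta$ days. A child who is not first has at most half of her parent's subtree. So a path from a root contains at most $\log_2n$ such children. □

**Proof of Theorem 3.1.** Given a set system covering a universe $X$ with $|X|\ge 2$, and an integer $k$, let $\mathrm{cov}$ be the largest number of elements covered by $k$ sets. It is NP-hard to distinguish $\mathrm{cov}=|X|$ from $\mathrm{cov}\le0.7|X|$ [13].

A *gadget* has a root of capacity $k$, adjacent to one vertex per set. Each set vertex has capacity $|X|$ and is adjacent to the vertices of its elements. Fix a constant $r$. Start with one gadget, whose root is the only AP. Make each element vertex the root of a new gadget, and continue to $r$ layers of gadgets.

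Call the element vertices of the last layer *final*, and let $n_0$ be the number of vertices so far. Attach to each final vertex $n_0$ pendant users, whom it influences with probability 1. All other probabilities are 0, and all unspecified capacities are 1. Set $T=2r$.

Say that a user is *on time* if she is recruited on the day equal to her distance from the AP. Final vertices are at distance $2r$, so they can be recruited only on time. The inviter of an on-time user is on time and one step closer to the AP. An on-time gadget root therefore has at most $k$ on-time set vertices, and at most $\mathrm{cov}$ on-time element vertices. This bound can be attained in all gadgets at once. Hence the largest number of final seeds is $\mathrm{cov}^r$.

Pendant users are too far away to be recruited. Thus
$$n_0\,\mathrm{cov}^r\le\mathrm{OPT}_T\le n_0(\mathrm{cov}^r+1).$$
The two cases differ by a factor of at most $0.7^r+|X|^{-r}\le2\cdot0.7^r$, which is below $c$ for a large constant $r$. The instance has polynomial size, and spreads in it are computable exactly. □

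**Proof of Lemma 4.2.** We use induction on $a$. Line 8 raises $Y$ by exactly $\eta p$. The net gains of the visits to the children are nonnegative and sum to at most $x$. A visit that is undone changes nothing. By (i) for the children, at Line 10 the value $Y$ has risen by at most
$$\eta p+\eta(a-1)x/\lambda .$$
If the purchase is kept, then $p\le x/\lambda$, which gives (i). If it is undone, then $x/\lambda<p$, and the rise is at most $\eta ap\le p/2$, which gives (ii). □

**Proof of Lemma 4.3.** We use induction from the leaves of $O$. The node $\nu$ has an option, since it belongs to $O$. Let $(S_0,y_0)$ be the state at Line 7, and let $(S',y')$ be the state at Line 10 before any undoing. Let $Q^-$ be the sum of $Q^*_{\nu'}$ over the children $\nu'$ of $\nu$ in $O$.

Each such child was visited at Line 9 and satisfied the claim at the end of its visit. Later completed visits can only enlarge $S$ and $y$. Also $Z_\nu\subseteq S'$. By submodularity,
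$$g(Z^*_\nu\mid S')\le\sum_{\nu'}g(Z^*_{\nu'}\mid S')\le2\lambda\langle y',Q^-\rangle. \tag{1}$$
If the purchase is kept, (1) proves the claim.

Suppose it is undone. Since $O$ is feasible, every entry of $Q^-$ is at most 1. Since $y'\ge y_0$, Lemma 4.2(ii) gives
$$\langle y',Q^-\rangle\le\langle y_0,Q^-\rangle+p/2 .$$
Using $S_0\subseteq S'$, the test at Line 10, and (1), we obtain
$$g(Z^*_\nu\mid S_0)\le\big(g(S')-g(S_0)\big)+g(Z^*_\nu\mid S')\le\lambda p+2\lambda\langle y_0,Q^-\rangle+\lambda p .$$
The option bought at Line 7 was cheapest under $y_0$. So $p\le\langle y_0,Q^*_\nu-Q^-\rangle$, and the right side is at most $2\lambda\langle y_0,Q^*_\nu\rangle$. The state has returned to $(S_0,y_0)$, so the claim holds. □

**Proof of Theorem 4.4.** Consider a pass that starts with gap $\gamma=\tau-g(S)>0$ and total weight $Y_0$. Suppose it gains $x\le\gamma$ and ends with total weight $Y_1$. We have $\lambda=\gamma/(4Y_0)$ and $\eta h=1/2$. By Lemma 4.2(i),
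$$Y_1\le Y_0+\frac{x}{2\lambda}\le3Y_0. \tag{2}$$
So $Y\le3^RN$ at the end of the algorithm.

For $z\in[0,1]$ we have $1+\eta z\ge(1+\eta)^z$. Hence a resource with total consumption $c$ has final weight at least $(1+\eta)^c$. As $\ln(1+\eta)\ge\eta/2$, we get $c\le4h\ln(3^RN)$. Let $\mu$ be the ceiling of this bound.

Now let $O$ be a feasible plan of value at least $\tau$, and let $Z^*$ be the union of its reward sets. Apply Lemma 4.3 to the children of the root in $O$ and add, as in (1). At the end of the pass, feasibility of $O$ and (2) give
$$\gamma-x=g(Z^*\mid S)\le2\lambda Y_1\le2\lambda Y_0+x=\gamma/2+x .$$
Thus $x\ge\gamma/4$. After $R$ passes, the gap is at most $(3/4)^R\tau\le\epsilon\tau$.

Each pass visits each node at most once. Each weight is a product of polynomially many rational factors. The running time is therefore polynomial. □

**Proof of Lemma 5.1.** Let $K=4\phi\psi D$, and start with $W$ and $H$ empty. Repeat the following while some pair of users in $X\setminus W$ violates (iii). Add to $H$ a shortest path between them in $G_0-W$. Then put into $W$ every user who now lies on $K$ of the added paths.

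Consider the graph on $X$ whose edges are the pairs processed. No pair is processed twice. This graph has no cycle of length at most $2L$. Otherwise, when the last edge of the cycle was processed, its ends would already have been within distance $2LD$ in $H$. By Proposition 2, at most $2\phi|X|$ paths are added. So the process stops, and (iii) holds.

Each path has at most $D+1\le2D$ vertices. Hence $K|W|\le4\phi D|X|$, which is (i). New paths avoid $W$, so no user lies on more than $K$ paths, which gives (ii). □

**Proof of Lemma 5.2.** The degree bound is Lemma 5.1(ii). Two users of $Z(C)$ are joined in $\Gamma_i$ by a path with at most $4L$ edges. Every edge of $\Gamma_i$ has an end of level $i$. So consecutive level-$i$ users on this path are at most two steps apart, and hence within distance $4T$ in $G[U_i]$.

These users belong to $V_i\setminus V_{i+1}$, and $G[U_i]$ is a subgraph of $G_0-V_{i+1}$. By Lemma 5.1(iii), consecutive ones are within distance $8LT$ in $H_i$. There are at most $4L$ consecutive pairs. □

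**Proof of Lemma 5.3.** Let $F$ be the forest of the schedule. For $i<L$, a *piece of level $i$* is a component of $F[U_i]$ that contains a level-$i$ user. Pieces of the same level are disjoint, and every seed $v$ lies in a piece of level $\ell(v)$.

Let $P$ be a piece of level $i$, and let $z\in P$ have level $i$. The piece has diameter at most $2T$, so it lies in the closed neighborhood of $z$ in $\Gamma_i$. Choose a cluster $C(P)\in\mathcal C_i$ containing $P$.

Let $w(P)$ be the parent in $F$ of the top vertex of $P$. Then $\ell(w(P))>i$. If $w(P)\notin A$, define the *parent piece* of $P$ to be the piece of level $\ell(w(P))$ containing $w(P)$. It contains $P$.

Following parent pieces until an AP is reached gives a chain $P=P_r\subseteq\dots\subseteq P_1$, whose levels strictly decrease from $P_1$ to $P_r$. All the clusters $C(P_j)$ contain $P$. Therefore
$$\nu(P)=(C(P_1),\dots,C(P_r))$$
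is a node. Its parent is the node of the parent piece, or the root if $w(P)\in A$. So these nodes and the root form a subtree. Each seed $v$ lies in $Z_{\nu(P)}$, where $P$ is the piece of level $\ell(v)$ containing $v$.

For each non-root node of this subtree, choose one piece $P$ mapped to it. Take the path in $F$ from $w(P)$ down to a user of $P$ whose level is that of $P$. This path starts in $Z_\pi$, where $\pi$ is the parent node, and then stays in $P$. It has at most $T$ edges, so it is an option.

For a fixed level, the chosen pieces are disjoint. Hence each pass resource is used at most once. Moreover, the paths of that level starting at a user $v$ continue to distinct children of $v$ in $F$, so there are at most $k_vT$ of them. The plan is feasible. □

**Proof of Lemma 5.4.** The schedule has stages $i=L-1,\dots,0$. Stage $i$ recruits $Z_\nu$ for all level-$i$ nodes $\nu$ of the plans.

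Consider the paths chosen for these nodes. Each starts in $A$ or in the reward set of a higher-level node of the same plan. So its first user is already recruited.

At most $\mu k_vT$ of the paths start at $v$, so $\mu T$ days suffice to recruit all their second users. Each user is a non-first vertex of at most $\mu$ paths, so every further $\mu$ days advance all paths by one edge. After $2\mu T$ days, every one of these sets $Z_\nu$ contains a recruited user.

Now take a breadth-first forest in $H_i$ from the recruited users, to depth $32L^2T$. By Lemma 5.2, it contains all these sets $Z_\nu$. By Proposition 3, it can be recruited in $32L^2T+32\phi^2T\log_2n$ days.

Since $L=O(\log n)$ and $\phi^2=O(L)$, each stage takes $O(T(\mu+L\log n))$ days. □

**Proof of Theorem 5.5.** Let $f_0$ be the largest value of $f(\{v\})$ over non-APs within distance $T$ of $A$. Each such user can be recruited on her own, and no other user can be a seed. So $f_0\le\mathrm{OPT}_T\le nf_0$. If there is no such user, or if $f_0=0$, return the empty schedule.

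Run RB-Greedy with accuracy $\epsilon/2$, and call a target $\tau$ *successful* if the output has $f(S)\ge(1-\epsilon/2)\tau$. By Lemma 5.3 and Theorem 4.4, every $\tau\le\mathrm{OPT}_T$ is successful.

Bisect $[0,nf_0]$, moving the lower end to the midpoint after a success and the upper end after a failure. The lower end is always successful, and the upper end is always at least $\mathrm{OPT}_T$. After $O(\log(n/\epsilon))$ runs, the lower end is at least $(1-\epsilon/2)\mathrm{OPT}_T$. Its output therefore has value at least $(1-\epsilon)\mathrm{OPT}_T$.

Here $h=L$ and $N=2Ln$, so $\mu=O(L\log(n/\epsilon))$. Lemma 5.4 gives a schedule of $O(TL^2\log(n/\epsilon))$ days whose seeds include $S$. Since $f$ is non-decreasing, its value is at least $f(S)$. □

**Proof of Corollary 1.** If no AP has a friend outside $A$, there is nothing to do. Otherwise $\mathrm{OPT}_T\ge1$.

Sample $O(n^2\epsilon^{-2}(n+\log(1/\delta)))$ RR sets. Let $\hat\sigma(S)$ be $|V\setminus A|$ times the fraction of them that meet $S$. This is a non-decreasing submodular function. By Hoeffding's inequality and a union bound over all subsets, $|\hat\sigma-\sigma|\le\epsilon/4$ everywhere with probability at least $1-\delta$.

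Apply Theorem 5.5 to $\hat\sigma$ with accuracy $\epsilon/2$. The resulting spread is at least
$$(1-\epsilon/2)(\mathrm{OPT}_T-\epsilon/4)-\epsilon/4\ge(1-\epsilon)\mathrm{OPT}_T .\qquad\square$$

**Proof of Corollary 2.** Apply Theorem 5.5 to $\min(f,q)$ with $\epsilon=1/(2q)$, for $T=1,2,\dots,n$. Return the first schedule of value $q$. When $T$ equals the optimal number of days, the value is an integer that is at least $q-1/2$, so the search has stopped by then.

For multicast, let $A$ consist of the source, let all capacities be 1, and let $f$ count terminals. If the source is a terminal, reduce the quota by one. □

**Proof of Theorem 5.6.** We may assume $T\le B$, since idle days can be deleted. Let $J$ be the least integer with $\phi^J>T$, and put $\Delta_j=\phi^j$. Then $1\le J\le L+1$ and $\Delta_J\le\phi T$. Let $B'=(1+\phi LJ)B$.

*Levels and clusters.* For each level $i$ and each scale $j=1,\dots,J$, apply Lemma 5.1 to $V_i$ with $D=4\Delta_j$ and $\psi=\phi J$. This gives $W_{i,j}$ and $H_{i,j}$. Put $V_{i+1}=\bigcup_jW_{i,j}$, so that again $|V_{i+1}|\le|V_i|/\phi$. Define $\ell$ and $U_i$ as before.

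Define the clusters of *type* $(i,j)$ as in Section 5.2, with $\Delta_j$ in place of $T$. By the proof of Lemma 5.2, any two users of $Z(C)$ are within distance $32L^2\Delta_j$ in $H_{i,j}$. The union of all the $H_{i,j}$ has maximum degree $O(\phi^3L^2T)=O(T\log^3n)$. The clusters of type $(i,0)$ are the single users of level $i$, with $Z(\{v\})=\{v\}$.

*The plan tree.* A node is a sequence of clusters with nonempty intersection, in which each step does one of two things. It either lowers the level and keeps the same positive scale, or lowers the scale by one and keeps the level. The height is at most $L+J$. There are $2^{O(L)}$ sequences of types, so the tree has at most $n(L\phi)^{O(L)}=n^{O(1)}$ nodes.

A node ending in a scale-0 cluster $\{v\}$ has reward set $\{v\}$. All other reward sets are empty.

An option of a node whose last cluster $C$ has scale $j$ is a path with at most $\Delta_j$ edges, possibly none, that ends in $Z(C)$. It starts in $Z(C')$, where $C'$ is the preceding cluster, or in $A$ if there is none. There is one resource per user and one budget resource. The path consumes $1/(LJk_vT)$ of the resource of each user $v$ that it leaves. It also consumes $\Delta_j/B'\le1$ of the budget resource.

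*From a schedule to a feasible plan.* Let $F$ be the forest of an optimal schedule. It has at most $B$ edges. For a shift $s$ and $0\le j<J$, call an edge of $F$ a *$j$-cut* if the depth of its lower end is congruent to $s$ modulo $\Delta_j$. There are no $J$-cuts. Every edge is a 0-cut, and every $(j+1)$-cut is a $j$-cut.

Let $N_j$ be the number of $j$-cuts. Averaging over $s$ modulo $\Delta_J$ gives a shift with
$$\sum_{j<J}\Delta_jN_j\le JB. \tag{3}$$

A *piece of type $(i,j)$* is a component of $F[U_i]$, after deleting the $j$-cuts, that contains a level-$i$ user. Its height is less than $\Delta_j$. So it lies in a cluster of type $(i,j)$, and we fix one.

Let $e$ be the edge of $F$ entering such a piece $P$ from above, and let $w$ be the upper end of $e$. Define the parent of $P$ as follows.

- If $e$ is a $j$-cut, the parent is the piece of type $(i,j+1)$ containing $P$. The path of $P$ is the zero-edge path at a level-$i$ user of $P$.
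- Otherwise $\ell(w)>i$. The parent is the root if $w\in A$, and otherwise the piece of type $(\ell(w),j)$ containing $w$. The path of $P$ runs in $F$ from $w$ down to a level-$i$ user of $P$.

In both cases a parent piece contains $P$, and the path has at most $\Delta_j$ edges.

Call the scale-0 pieces and their ancestors *needed*. As in Lemma 5.3, their chains of clusters form a subtree, and one representative piece per node supplies an option. The reward sets contain all seeds.

Pieces of one type are disjoint. So each edge of $F$ lies on at most $LJ$ of the chosen paths, and the user resources are respected.

A needed piece of scale $j\ge1$ contains a piece of scale $j-1$ whose entering edge is a $(j-1)$-cut. Hence at most $N_{j-1}$ pieces of each type $(i,j)$ are needed. By (3), the sum of $\Delta_j$ over all needed pieces is at most
$$B+L\sum_{j=1}^J\Delta_jN_{j-1}\le B+\phi LJB=B' .$$
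The plan is therefore feasible.

*From plans to a schedule.* Run RB-Greedy with bisection as in Theorem 5.5. The bounds on $f_0$ remain valid because $T\le B$. We obtain plans of value at least $(1-\epsilon)\mathrm{OPT}_{T,B}$ and consumption at most $\mu=O(L\log(n/\epsilon))$.

For each node of each plan whose parent is not the root, join the end of the parent's path to the start of its own path. Both users lie in $Z(C')$ for the parent's last cluster $C'$, so we use a shortest path in the backbone of that type. Orient all paths in the direction of travel. Let $F'$ be a breadth-first forest from $A$ in their union. It contains every reward set of the plans.

A node of scale $j$ has a parent of scale at most $\min(j+1,J)$. It therefore contributes at most $33L^2\phi\Delta_j$ edges, and also at most $33L^2\phi T$ edges. The forest $F'$ has the following properties.

- It has at most $33L^2\phi\,\mu B'=O(B\log^6n\log(n/\epsilon))$ seeds.
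- Its depth is $O(L^3\phi T)$.
- Each user $v$ has at most $\mu LJk_vT+O(T\log^3n)$ children.

By Proposition 3, $F'$ can be recruited in $O(T\log^4n\log(n/\epsilon))$ days. □
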